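\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\Move}{\mathrm{Move}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}[1]{\mathbf{1}[#1]}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}

\title{Online Non-Convex Optimization with Movement Costs:\\ Following the Perturbed Leader is Optimally Competitive}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online optimization with arbitrary losses and movement costs (metrical task systems) over $2^d$ states, for a learner that can call a solver for the offline problem. We prove that a version of Follow the Perturbed Leader (FTPL) is $O(d^2)$-competitive on every metric. No algorithm has a better worst-case ratio, even with unlimited computation. The learner appends a random continuation to the losses seen so far and makes one solver call per round. The continuation is drawn without looking at the metric and has a description of polynomial size, whereas earlier algorithms with a ratio polynomial in $d$ take time exponential in $d$. On product spaces our guarantee adds over the factors. This gives the optimal ratio $O(d)$ for the hypercube, and the ratio $O(k\log^2 n)$ for the generalized $k$-server problem on $n$-point metrics.
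\end{abstract}

\section{Introduction}
A basic question about online decision making is whether it is computationally harder than offline optimization. \citet{kv} showed that for linear losses it is not: one offline call per round, on a randomly perturbed input, gives optimal regret. \citet{agh} extended this reduction to non-convex Lipschitz losses, and \citet{sn} proved that it attains the optimal rate $T^{-1/2}$ there as well. These results compare the learner with one fixed action.

In many applications no fixed action is good, and changing the action has a cost. The standard model for this situation is the metrical task system \citep{bls}. Losses are arbitrary, movement is charged according to a metric, and the learner is compared with the best \emph{sequence} of states. With $n$ states the optimal worst-case competitive ratio is $\Theta(\log^2 n)$ \citep{bcll,bcr}. When a state is a $d$-bit string, such as a schedule or a quantized parameter vector, this is $O(d^2)$. However, the algorithms that attain it keep a weight for each of the $2^d$ states. The classical work function algorithm needs only offline optimization, but its ratio is $2^{d+1}-1$. To our knowledge, no reduction to offline optimization was known that gives a ratio polynomial in $d$ on general metrics.

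We give such a reduction, and it achieves the optimal ratio. The learner assigns to each state a random price for leaving it. In each round it pretends that the game is about to end and that it must then travel back to its starting state at these prices. It asks the oracle for the best trajectory, return trip included, and moves to the state that this trajectory occupies at the present time. The analysis uses neither tree embeddings nor mirror descent. Like that of \citet{sn}, it rests on a monotonicity property in one coordinate of an exponential perturbation.

\section{Problem Setup and Main Results}
\label{sec:setup}
Let $(\X,\rho)$ be a metric space with at most $2^d$ states, where $d\ge1$ is an integer, and let $x_0\in\X$ be the initial state. In round $t$ the learner sees a loss $f_t:\X\to[0,\infty)$, chooses $x_t\in\X$, and pays $f_t(x_t)+\rho(x_{t-1},x_t)$. The losses are arbitrary and are fixed in advance, that is, the adversary is oblivious. For a trajectory $y=(y_1,\dots,y_T)$ with $y_0=x_0$, write
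\[
\Loss(y)=\sum_{t=1}^T f_t(y_t),\qquad \Move(y)=\sum_{t=1}^T\rho(y_{t-1},y_t).
\]
The learner is $C$-competitive if its expected total cost is at most $C\cdot\OPT$, where $\OPT=\min_y\{\Loss(y)+\Move(y)\}$. We state our bounds in terms of
\[
B=\min_y\{\Loss(y)+2\,\Move(y)\}\le 2\,\OPT .
\]

\paragraph{Offline Optimization Oracle.} The oracle solves the offline problem with some extra steps appended. It receives $f_1,\dots,f_t$ and a \emph{continuation cost} $c(z_0,\dots,z_h)$, and returns states $y_1,\dots,y_{t+h}$ that minimize
\begin{equation}
\label{eq:oracle}
\sum_{s=1}^t\big(f_s(y_s)+\rho(y_{s-1},y_s)\big)+c(y_t,\dots,y_{t+h}).
\end{equation}
Ties may be broken arbitrarily. The oracle is \emph{$\alpha$-approximate} if it minimizes \eqref{eq:oracle} up to an additive error $\alpha$. Unless we say otherwise it is exact. Proposition~\ref{prop:static} shows that optimizing over single states, as the oracle of \citet{sn} does, would not be enough.

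\paragraph{FTPL.} Algorithm~\ref{alg:ftpl} draws one continuation cost and uses it in every round. Let $W_t(x)$ be the least cost of the first $t$ rounds over trajectories with $y_t=x$, and let $\xi(x)=\min_{z_1,\dots,z_h}c(x,z_1,\dots,z_h)$. Then the algorithm plays a perturbed leader,
\[
x_t\in\arg\min_{x\in\X}\ \{W_t(x)+\xi(x)\}.
\]

\begin{algorithm}[h]
\caption{Follow the Perturbed Leader with movement costs}
\label{alg:ftpl}
\begin{algorithmic}[1]
\State Draw a random continuation cost $c$
\For{$t=1,\dots,T$}
\State Observe $f_t$
\State Call the oracle on $f_1,\dots,f_t$ and $c$ to obtain $y_1,\dots,y_{t+h}$
\State Move to $x_t=y_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Random Prices.} Let $\eta=4(d+1)$. For each state $z$, draw $\sigma_z$ independently from the exponential distribution with rate $\eta$, and call $a_z=e^{-\sigma_z}$ the \emph{price} of $z$. The continuation must end at $z_h=x_0$, and it costs
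\begin{equation}
\label{eq:prices}
c(z_0,\dots,z_h)=\sum_{j=1}^{h}a_{z_{j-1}}\,\rho(z_{j-1},z_j).
\end{equation}
For now we take $h=|\X|$, which amounts to no limit on the number of steps.

Suppose more generally that $\X\subseteq\X_1\times\dots\times\X_k$, that $\rho(x,y)=\sum_i\rho_i(x^{(i)},y^{(i)})$ for metrics $\rho_i$, and that $|\X_i|\le2^{d_i}$. Then we apply this construction independently to each factor, with rate $\eta_i=4(d_i+1)$, and add the costs. The perturbation becomes $\xi(x)=\sum_i\xi_i(x^{(i)})$.

\paragraph{Random Linear Losses.} Our second continuation asks less of the oracle. Let $\X\subseteq\{0,1\}^d$ carry an arbitrary metric whose nonzero distances lie in $[1,\Delta]$, where $\Delta\ge2$. Put
\[
J=\lceil\log_2\Delta\rceil,\qquad \theta_j=1-\frac{j}{J+1},\qquad s_j=\frac{2^{j-2}}{J+1}.
\]
Draw $\sigma_1,\dots,\sigma_J$ independently and uniformly from $[0,1]^d$, and let
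\begin{equation}
\label{eq:linear}
c(z_0,\dots,z_J)=\sum_{j=1}^J\Big(\theta_j\,\rho(z_{j-1},z_j)+\frac{s_j}{d}\iprod{\sigma_j}{z_j}\Big).
\end{equation}
These are $J$ further rounds of the original problem, with linear losses and discounted movement.

\subsection{Main Results}
\begin{theorem}[FTPL with Random Prices]
\label{thm:main}
On every metric space with at most $2^d$ states, the trajectory $x$ of Algorithm~\ref{alg:ftpl} with continuation \eqref{eq:prices} satisfies
\[
\Loss(x)\le B\quad\text{almost surely},\qquad \E[\Move(x)]\le 23(d+2)^2B .
\]
On a subset of a product space, the same holds with $\sum_{i=1}^k(d_i+2)^2$ in place of $(d+2)^2$.
\end{theorem}

The continuation in Theorem~\ref{thm:main} has exponential size. The next result removes this defect with no loss in the ratio.

\begin{theorem}[Oracle-Efficient FTPL]
\label{thm:succinct}
Given $d$, $T$, $\Delta\ge2$ and $\epsilon\in(0,1)$, one can sample prices $\tilde a_z$, $z\in\{0,1\}^d$, in the form of a circuit $z\mapsto\tilde a_z$, in time $\mathrm{poly}(d,\log(T\Delta/\epsilon))$, so that the following holds. For every $\X\subseteq\{0,1\}^d$ and every metric on $\X$ with nonzero distances in $[1,\Delta]$, Algorithm~\ref{alg:ftpl} with continuation \eqref{eq:prices}, prices $\tilde a$, and $h=O(d+\log(T\Delta/\epsilon))$ steps satisfies
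\[
\E[\Loss(x)]\le B+\epsilon,\qquad \E[\Move(x)]\le 23(d+2)^2B+\epsilon .
\]
\end{theorem}

\begin{theorem}[FTPL with Linear Perturbations]
\label{thm:linear}
Suppose that distinct states of $\X\subseteq\{0,1\}^d$ differ in at least $\kappa d$ coordinates, and that the oracle is $\alpha$-approximate with $\alpha<1/(2J+2)$. For every metric with nonzero distances in $[1,\Delta]$, Algorithm~\ref{alg:ftpl} with continuation \eqref{eq:linear} satisfies
\[
\Loss(x)\le B+\alpha T,\qquad \E[\Move(x)]\le\frac{32J(J+1)\,d}{\kappa}\,(B+2\alpha T).
\]
\end{theorem}

\citet{bcr} proved that the randomized competitive ratio is $\Omega(\log^2n)$ on some $n$-point metrics and $\Omega(\log n)$ on all of them. So the ratio $O(d^2)$ in Theorems~\ref{thm:main} and~\ref{thm:succinct} is optimal. The ratio itself was known; what is new is that one offline call per round attains it. In particular, suppose that $\X$, $\rho$ and the losses are given by Boolean circuits with integer outputs. Then \eqref{eq:oracle} can be minimized by binary search with a SAT solver. Hence every such task system has an $O(d^2)$-competitive algorithm, up to the additive $\epsilon$, that runs in \emph{randomized polynomial time with an NP oracle}.

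In Theorem~\ref{thm:linear} we may always take $\kappa=1/d$, which gives the ratio $O(d^2\log^2\Delta)$. If the states are first encoded with a binary code of constant rate and constant relative distance \citep{justesen}, the ratio becomes $O(d\log^2\Delta)$.

The product form of Theorem~\ref{thm:main} improves on the bounds we know of even when computation is free. In the generalized $k$-server problem, server $i$ moves in its own metric space. A request names one point in each space, and at least one server must visit its point. The weighted $k$-server problem is a special case.

\begin{corollary}
\label{cor:products}
(i) On any $\X\subseteq\{0,1\}^d$ with a weighted Hamming metric, FTPL with an affine perturbation $\xi$ is $O(d)$-competitive.
(ii) The generalized $k$-server problem on metrics with at most $n$ points has an $O(k\log^2n)$-competitive randomized algorithm.
\end{corollary}

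The general bound for task systems gives $O(d^2)$ and $O(k^2\log^2n)$ in these two cases. Part (i) is optimal on the full hypercube, by the universal lower bound above. Part (ii) is optimal up to one logarithm when $n=k$, by the $\Omega(k\log k)$ lower bound of \citet{hwang}.

Finally, we return to the setting of \citet{sn}, where the learner predicts before seeing $f_t$ and moves for free, and we allow the comparator to move.

\begin{corollary}
\label{cor:dynamic}
Let $\mathcal K\subset\mathbb R^d$ have $\ell_\infty$ diameter $D$, and let the losses be $L$-Lipschitz for the $\ell_1$ norm. Given $T\ge2$ and $P\ge0$, there is a learner whose predictions $\hat x_t$ satisfy
\[
\E\Big[\frac1T\sum_{t=1}^T\big(f_t(\hat x_t)-f_t(u_t)\big)\Big]=O\Big(Ld\log T\,\sqrt{\frac{D(P+dD)}{T}}\Big)
\]
for all $u_1,\dots,u_T\in\mathcal K$ with $\sum_{t\ge2}\|u_t-u_{t-1}\|_1\le P$. It makes one oracle call per round, over a finite subset of $\mathcal K$, and its perturbation is a sum of $d$ functions of one coordinate each.
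\end{corollary}

For $P=0$ this is the $d^{3/2}T^{-1/2}$ rate of \citet{sn}, up to a factor $\log T$. Up to the same factor, the dependence on $P$ and $T$ is optimal already for convex losses \citep{zlz}. Both corollaries are proved in Appendix~\ref{app:cor}.

\section{Background}
\label{sec:background}
\paragraph{Metrical Task Systems.} \citet{bls} showed that the deterministic ratio is $2n-1$ on every $n$-point metric, so randomization is essential. Polylogarithmic ratios were obtained by \citet{bbbt} and \citet{fm}. The bound $O(\log^2n)$ is due to \citet{bcll}; see also \citet{cl}. Both run mirror descent on the random trees of \citet{frt}, and \citet{el} replace the trees by a directed acyclic graph. All of these algorithms build a multiscale decomposition of the whole state space. Efficient algorithms are known under structural assumptions, for instance for the $k$-server problem \citep{cc}. \citet{lgw} treat non-convex losses under growth conditions and with predictions. The connection with learning from experts goes back to \citet{bb}.

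\paragraph{Convex Function Chasing.} The closest algorithmic precedent is the functional Steiner point of \citet{sellke}; see also \citet{bklls} and \citet{aggt}. It averages the minimizers of the work function under linear perturbations. Its movement is bounded by integrating by parts and using the fact that work functions increase. We borrow this way of charging movement. Averaging requires convexity, and a general metric has no linear functions, so our main task is to find a perturbation that can replace them.

\paragraph{Online Learning with an Optimization Oracle.} \citet{hk} showed that an unperturbed oracle does not suffice for efficient online learning, and \citet{dudik} gave conditions under which a perturbed one does. For non-convex losses, the static regret of FTPL has since been refined in terms of Gaussian width \citep[Theorem 14.2]{hazan} and of curvature \citep{cpt}. \citet{xz} use FTPL to obtain dynamic regret bounds in terms of the variation of the losses. Viewing a perturbation as an imagined future is the random playout idea of \citet{rss}.

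The oracles in these works return a single state. We call an oracle \emph{static} if, given $\lambda_1,\dots,\lambda_t\ge0$ and a vector $\sigma$, it returns a minimizer of $\sum_{s\le t}\lambda_sf_s(x)-\iprod{\sigma}{x}$. Such an oracle is too weak for our benchmark.

\begin{proposition}
\label{prop:static}
Let $\X=\{0,1\}^d\times\{0,\frac1T,\dots,1\}$ with the $\ell_1$ metric and $x_0=0$. Consider a randomized learner that accesses the losses only through evaluations and a static oracle, at most $Q$ times in total, where $Q+T\le2^{d-1}$. There are losses with values in $\{0,1\}$, and a valid static oracle for them, such that $\OPT\le d+1$ while the learner's expected cost is at least $\frac12\lfloor T/2\rfloor$.
\end{proposition}

On the same space, Theorem~\ref{thm:main} gives the ratio $O(d+\log^2T)$.

\section{FTPL with Random Prices}
\label{sec:main}
This section proves Theorem~\ref{thm:main}. We first reduce the problem to the stability of the leader along an increasing sequence of functions. Put $V_0=W_0=\rho(x_0,\cdot)$. For $t\ge1$, dynamic programming gives
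\[
W_t=V_{t-1}+f_t,\qquad\text{where}\qquad V_t(x)=\min_y\{W_t(y)+\rho(y,x)\}
\]
is the usual work function. For $V:\X\to\mathbb R$, let $\Phi(V)=\min_x\{V(x)+\xi(x)\}$, and call a minimizer a \emph{leader} for $V$. We say that $\xi$ is \emph{contractive} if $|\xi(x)-\xi(y)|<\rho(x,y)$ for all $x\ne y$. The following lemma is proved in Appendix~\ref{app:basic}.

\begin{lemma}
\label{lem:basic}
We have $0\le V_0\le V_1\le\dots\le V_T$. If $\xi$ is contractive, then:
\begin{enumerate}
\item[(a)] $V_t+\xi$ and $W_t+\xi$ have the same minimum and the same minimizers, and $x_0$ is the only leader for $V_0$;
\item[(b)] $\Phi(V_T)-\Phi(V_0)\le B$;
\item[(c)] if each $x_t$ minimizes $W_t+\xi$ up to an error $\alpha$, then $\Loss(x)\le B+\alpha T$.
\end{enumerate}
Moreover, if $\X$ has diameter at most $\Delta$ and $\xi$ is any function with values in $[0,\Delta]$, then:
\begin{enumerate}
\item[(d)] every minimizer $x$ of $W_t+\xi$ has $f_t(x)\le\min f_t+2\Delta$.
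\end{enumerate}
\end{lemma}

It remains to bound the movement. Here is the idea. The cheapest ways back to $x_0$ form a random tree, and we measure the movement of the leader in this tree. The length of the edge that leaves $z$ is the derivative of $\Phi$ in the price $a_z$. Integration by parts in $a_z$ therefore charges the crossings of that edge to the growth of $\Phi$, at a rate of about $\eta$. Only the edges between the current leader and $x_0$ are charged, and the tree has depth $O(d)$. The ratio is the product of these two factors.

The next three lemmas concern a single metric space and will be applied to each factor. A \emph{route} from $x$ is a sequence $x=z_1,\dots,z_m,z_{m+1}=x_0$ in which consecutive states differ and none of $z_1,\dots,z_m$ equals $x_0$. We call $z_1,\dots,z_m$ its \emph{stops}; the route from $x_0$ has none. Its cost is $\sum_{j\le m}a_{z_j}\rho(z_j,z_{j+1})$, and $\xi(x)$ is the least cost of a route from $x$. Every step has positive cost, so a cheapest route is \emph{simple}: it repeats no state.

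The cost of a simple route is a linear function of $a$. Its coefficient vector, which we call the \emph{length vector}, records the length of the step leaving each stop. We call $a\in(0,1)^{\X}$ \emph{generic} if its entries are distinct and simple routes with different length vectors have different costs. This excludes finitely many hyperplanes. Thus $a$ is generic almost surely, and for almost every choice of the other prices, all but finitely many values of $a_z$ make it generic.

\begin{lemma}[Routes]
\label{lem:routes}
The function $\xi$ is contractive, and $0\le\xi(x)\le\rho(x,x_0)$. If $a$ is generic, each $x$ has a unique cheapest route $R(x)$, and prices strictly decrease along its stops. If $z$ is a stop of $R(x)$, the part of $R(x)$ from $z$ onward is $R(z)$.
\end{lemma}
\begin{proof}
Let $x\neq y$. If $x\ne x_0$, stepping first to $y$ gives $\xi(x)-\xi(y)\le a_x\rho(x,y)<\rho(x,y)$. If $x=x_0$, then $\xi(x)=0\le\xi(y)$. This proves the first sentence.

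Suppose that $z,z',z''$ are consecutive on a cheapest route and $a_z<a_{z'}$. Then
\[
a_z\rho(z,z'')\le a_z\rho(z,z')+a_z\rho(z',z'')<a_z\rho(z,z')+a_{z'}\rho(z',z''),
\]
so skipping $z'$ is cheaper, a contradiction. Hence prices decrease. Two cheapest routes from $x$ have the same length vector by genericity. They therefore have the same stops, which both visit in order of decreasing price. Finally, a suffix of a cheapest route is a cheapest route.
\end{proof}

We also write $R(x)$ for the set of stops of this route.

\begin{lemma}[Monotonicity]
\label{lem:mono}
Let $a$ and $a'$ be generic and equal except that $a'_z<a_z$. If $z\in R(x)$ under $a$, then $z\in R(x)$ under $a'$, and the two routes agree up to $z$.
\end{lemma}
\begin{proof}
The old cheapest route becomes cheaper, while routes that avoid $z$ keep their cost. So the new cheapest route stops at $z$. Split the old and new routes at $z$, and write them as $AS$ and $A'S'$. The costs of the prefixes $A$ and $A'$ do not involve the price of $z$. Comparing $AS$ with $A'S$ under $a$, and $A'S'$ with $AS'$ under $a'$, shows that the two prefixes have equal cost. Then $A'S$ is a cheapest route under $a$, and uniqueness gives $A'=A$.
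\end{proof}

Let $H=\max_x|R(x)|$ and $a_{\min}=\min_za_z$. The next bound resembles the one for least-element lists \citep{cohen}. Here, however, the order in which states are met depends on all the prices, and Lemma~\ref{lem:mono} takes the place of independence.

\begin{lemma}[Short Routes]
\label{lem:short}
For every integer $j\ge1$, $\Pr(H\ge j)\le2^{d+1-j/2}$. Moreover, $\E[H/a_{\min}]\le2\sqrt2\,(d+3)$.
\end{lemma}
\begin{proof}
The variables $U_z=a_z^{\eta}$ are independent and uniform on $(0,1)$. Fix $x\ne x_0$. Let $u_j$ be the value of $U$ at the $j$th stop of $R(x)$, and let $u_j=0$ if there is no such stop. Then $\E[u_1]=1/2$.

Let $\mathcal E_z$ be the event that $z$ is the $(j+1)$st stop, and condition on all prices other than $a_z$. We write $\E_{-z}$ for the conditional expectation. By Lemma~\ref{lem:mono}, $\mathcal E_z$ has the form $\{U_z<\tau\}$ up to a null set, and the first $j$ stops do not vary on it. So $u_j$ is constant on $\mathcal E_z$, and it is at least $\tau$ there because prices decrease along the route. Hence
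\[
\E_{-z}\big[u_{j+1}\one{\mathcal E_z}\big]=\frac{\tau^2}{2}\le\frac12\,\E_{-z}\big[u_j\one{\mathcal E_z}\big].
\]
The events $\mathcal E_z$ are disjoint, and $u_{j+1}=0$ outside their union. Taking expectations and summing over $z$ gives $\E[u_{j+1}]\le\E[u_j]/2$, so $\E[u_j]\le2^{-j}$.

If $H\ge j$, then either some $U_z$ is below $2^{-j/2}$, or $u_j\ge2^{-j/2}$ for some starting state $x$. By the union bound and Markov's inequality, each alternative has probability at most $2^{d-j/2}$. This proves the tail bound. It follows that
\[
\E\big[(H-2d-2)_+^2\big]\le\sum_{i\ge1}(2i-1)2^{-i/2}<16,
\]
and so $(\E[H^2])^{1/2}\le2d+6$. Also $\E[a_{\min}^{-\eta/2}]\le\sum_z\E[U_z^{-1/2}]\le2^{d+1}$. Since $\eta/2=2(d+1)$, Jensen's inequality gives $\E[a_{\min}^{-2}]\le2$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

We now work in the product setting; a single metric space is the case $k=1$. For a fixed function $V$, the value $\Phi(V)$ is a minimum of finitely many affine functions of the prices, one for each state and each choice of simple routes from its components. Almost surely, all the functions that attain the minimum have the same gradient. The length vector of a cheapest route determines where it starts: at its most expensive stop, or at the initial state if there is no stop. So almost surely the leader for $V$ is unique, and the gradient of $\Phi(V)$ consists of the length vectors of its routes.

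Fix a factor $i$ with at least two points. In the rest of this section, $z$, $a_z$, $\eta$, $H$ and $a_{\min}$ refer to this factor. For $x\in\X$, we write $R(x)$ for the cheapest route from $x^{(i)}$. Let $\ell_z$ be the length of the first step of the cheapest route from $z$, or $0$ if there is no step. By Lemma~\ref{lem:routes}, if $x$ is the leader for $V$, then almost surely
\begin{equation}
\label{eq:grad}
\frac{\partial\Phi(V)}{\partial a_z}=\ell_z\one{z\in R(x)} .
\end{equation}
We call a pair of functions $V\le V'$ an \emph{elementary step at $r$} if they agree outside the single state $r$.

\begin{lemma}[Stability]
\label{lem:stab}
Let $V\le V'$ be an elementary step that does not depend on the prices, and let $x,x'$ be the two leaders. Then
\[
\E\Big[\sum_{z\in R(x)\setminus R(x')}\ell_z\Big]\le(\eta-1)\,\E\Big[\big(\Phi(V')-\Phi(V)\big)\frac{H}{a_{\min}}\Big].
\]
\end{lemma}
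\begin{proof}
Let the step be at $r$, and put $G=\Phi(V')-\Phi(V)\ge0$. We claim that almost surely
\begin{equation}
\label{eq:up}
\sum_{z\in R(x)\setminus R(x')}\ell_z=-\sum_z\one{z\in R(r)}\,\frac{\partial G}{\partial a_z}.
\end{equation}
If $x=x'$, both sides vanish by \eqref{eq:grad}. If $x\ne x'$, then $x=r$, because raising the value of any other state does not change the leader. In that case \eqref{eq:grad} gives $-\partial G/\partial a_z=\ell_z\one{z\notin R(x')}$ for each $z\in R(r)$. This proves \eqref{eq:up}.

Fix $z$ and condition on all other prices, in all factors. Then $G$ is a continuous, piecewise affine function of $a_z$, which has density $p(s)=\eta s^{\eta-1}$ on $(0,1)$. By Lemma~\ref{lem:mono}, the event $z\in R(r)$ has the form $\{a_z<\tau\}$ up to a null set. Since $p(0)=0$ and $G\ge0$,
\begin{align*}
\E_{-z}\Big[-\one{z\in R(r)}\frac{\partial G}{\partial a_z}\Big]
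&=-\int_0^\tau G'(s)p(s)\,ds\\
&=-G(\tau)p(\tau)+\int_0^\tau G(s)\,\frac{\eta-1}{s}\,p(s)\,ds\\
&\le(\eta-1)\,\E_{-z}\Big[\frac{G\,\one{z\in R(r)}}{a_z}\Big].
\end{align*}
Take expectations, sum over $z$, and use $\sum_{z\in R(r)}1/a_z\le H/a_{\min}$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.} Each $\xi_i$ is contractive for $\rho_i$, so $\xi$ is contractive for $\rho$. The loss bound is Lemma~\ref{lem:basic}(c). By Lemma~\ref{lem:basic}(a), $x_t$ is the leader for $V_t$.

Pass from each $V_{t-1}$ to $V_t$ by raising one state at a time, in a fixed order. This gives a chain of elementary steps from $V_0$ to $V_T$. The chain does not depend on the prices, since the adversary is oblivious. By the triangle inequality it suffices to bound the movement of the leader along the chain.

Consider factor $i$, and let $\Lambda(x)=\sum_{z\in R(x)}\ell_z$ be the length of the route from $x^{(i)}$. Two cheapest routes coincide once they meet. Following both to their meeting point gives
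\[
\rho_i(x^{(i)},x'^{(i)})\le\sum_{z\in R(x)\setminus R(x')}\ell_z+\sum_{z\in R(x')\setminus R(x)}\ell_z
=2\sum_{z\in R(x)\setminus R(x')}\ell_z+\Lambda(x')-\Lambda(x).
\]
Sum this over the chain and apply Lemma~\ref{lem:stab}. The weight $H/a_{\min}$ is the same in every step, and the increments of $\Phi$ add up to at most $B$ for every choice of prices. The terms in $\Lambda$ telescope to $\Lambda(x_T)$. Since $V_T$ and all the $\xi_j$ are nonnegative and $\Phi(V_0)=0$,
\[
a_{\min}\Lambda(x_T)\le\xi_i(x_T^{(i)})\le\Phi(V_T)\le B .
\]
Using $H\ge1$ and Lemma~\ref{lem:short}, the expected movement in factor $i$ is therefore at most
\[
B\,\E\Big[\frac{2(\eta-1)H+1}{a_{\min}}\Big]\le2\eta B\,\E\Big[\frac{H}{a_{\min}}\Big]\le16\sqrt2\,(d_i+1)(d_i+3)B\le23(d_i+2)^2B .
\]
Summing over $i$ proves the theorem. \qed

\section{Oracle-Efficient FTPL}
\label{sec:succinct}
This section proves Theorem~\ref{thm:succinct}. Because cheapest routes are short, the identity of the leader is decided by a constant-depth circuit in the bits of the price table. Such circuits cannot tell limited independence from full independence. We use this fact in the following form.

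\begin{theorem}[\citealp{braverman}]
\label{thm:braverman}
There is an absolute constant $C$ with the following property. Let $F$ be a circuit of depth three and size $S\ge2$, with AND and OR gates of unbounded fan-in and possibly negated inputs, and let $0<\delta'\le1/2$. If any $\lceil(\log_2(S/\delta'))^C\rceil$ of the input bits are independent and unbiased, then the acceptance probability of $F$ is within $\delta'$ of its value under the uniform distribution.
\end{theorem}

\paragraph{Construction.} Set
\[
\delta=\frac{\epsilon}{6T\Delta},\qquad h=\Big\lceil2\Big(d+1+\log_2\frac1\delta\Big)\Big\rceil,\qquad \gamma=\frac{\delta}{4^{d+1}\eta},\qquad b=\Big\lceil\log_2\frac{h\Delta}{\gamma}\Big\rceil .
\]
A price $a_z$ is distributed as the maximum of $\eta$ independent uniform variables. Its rounding $2^{-b}\lfloor2^ba_z\rfloor$ is thus the maximum of $\eta$ uniform $b$-bit fractions, a function of $\eta b$ unbiased bits. To define $\tilde a_z$, we take these bits to be the value at $z$ of a uniformly random polynomial of degree less than $K$ over the field with $2^{\eta b}$ elements. Here $\{0,1\}^d$ is identified with a subset of the field. Any $K$ bits of the resulting table are independent and unbiased. We choose $K=\mathrm{poly}(d,\log(T\Delta/\epsilon))$ below.

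Write $\tilde c$ for the cost \eqref{eq:prices} with $b$-bit prices and $h$ steps, $\tilde\xi$ for the resulting perturbation, and $\tilde x_t$ for the states played with the prices $\tilde a$. Write $\xi$ and $x_t$ for the corresponding objects in Theorem~\ref{thm:main}. Fix a round $t$. We show that the laws of $(x_{t-1},x_t)$ and $(\tilde x_{t-1},\tilde x_t)$ are within total variation distance $3\delta$.

\paragraph{Rounding and Truncation.} First let the $b$-bit prices be the roundings of the fully independent prices $a$. Let $\mathcal G$ be the event that $H\le h$ and that
\begin{equation}
\label{eq:gap}
|W_s(x)+\xi(x)-W_s(y)-\xi(y)|>\gamma\qquad\text{for all }x\ne y\text{ and }s\in\{t-1,t\}.
\end{equation}
By Lemma~\ref{lem:short}, $\Pr(H>h)\le\delta$.

Almost surely, any two distinct states can be named $x,y$ so that $x\ne x_0$ and either $y=x_0$ or $a_y<a_x$. Fix an ordered pair and all prices but $a_x$, and let $a_x$ range over the interval where this condition holds. On that interval $\xi(y)$ is constant, because $x\notin R(y)$ by Lemma~\ref{lem:routes}. The value $\xi(x)$ increases with slope at least $1$, because nonzero distances are at least $1$. The density of $a_x$ is at most $\eta$. So for each $s$, this ordered pair contributes at most $2\gamma\eta$ to the probability that \eqref{eq:gap} fails. Altogether
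\[
\Pr(\mathcal G^c)\le\delta+2\cdot4^d\cdot2\gamma\eta=2\delta .
\]

Rounding lowers the cost of an $h$-step continuation by at most $h\Delta2^{-b}\le\gamma$. When $H\le h$, every cheapest route can be padded to $h$ steps with copies of $x_0$. Hence $\xi-\gamma\le\tilde\xi\le\xi$ on $\mathcal G$. By \eqref{eq:gap}, on $\mathcal G$ the state $x_s$ is the unique minimizer of $W_s+\tilde\xi$ for $s\in\{t-1,t\}$.

\paragraph{Limited Independence.} For states $x,x'$, let $\mathcal E_{x,x'}$ be the event that $x$ is the unique minimizer of $W_{t-1}+\tilde\xi$ and $x'$ is the unique minimizer of $W_t+\tilde\xi$. It holds exactly when \emph{there exist} continuations $z$ from $x$ and $z'$ from $x'$ such that, \emph{for all} continuations $w=(w_0,\dots,w_h)$,
\begin{align*}
W_{t-1}(x)+\tilde c(z)&<W_{t-1}(w_0)+\tilde c(w)&&\text{if }w_0\ne x,\\
W_t(x')+\tilde c(z')&<W_t(w_0)+\tilde c(w)&&\text{if }w_0\ne x'.
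\end{align*}
There are at most $2^{dh}$ continuations. The distances and the values of $W_{t-1}$ and $W_t$ are fixed numbers. So each inequality depends on at most $2h\eta b$ bits of the table, and it is a conjunction of at most $2^{2h\eta b}$ clauses. Thus $\mathcal E_{x,x'}$ is computed by an OR--AND--OR circuit of size $2^{O(h\eta b)}$. This circuit appears only in the analysis.

By Theorem~\ref{thm:braverman} with $\delta'=\delta4^{-d}$, there is $K=\mathrm{poly}(d,\log(T\Delta/\epsilon))$, independent of the metric and the losses, for which using the random polynomial changes $\Pr(\mathcal E_{x,x'})$ by at most $\delta4^{-d}$. Therefore, however the oracle breaks ties,
\[
\Pr(\tilde x_{t-1}=x,\ \tilde x_t=x')\ge\Pr(x_{t-1}=x,\ x_t=x',\ \mathcal G)-\delta4^{-d}.
\]
Summing over pairs bounds the total variation distance by $\Pr(\mathcal G^c)+\delta\le3\delta$.

\paragraph{Proof of Theorem~\ref{thm:succinct}.} Both $\xi$ and $\tilde\xi$ take values in $[0,\Delta]$. By Lemma~\ref{lem:basic}(d), the loss of either algorithm in round $t$ lies in $[\min f_t,\min f_t+2\Delta]$. Its movement lies in $[0,\Delta]$. So the expected losses of the two algorithms differ by at most $6\Delta\delta=\epsilon/T$ per round, and so do their expected movements. Now apply Theorem~\ref{thm:main}. \qed

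\section{FTPL with Linear Perturbations}
\label{sec:linear}
This section proves Theorem~\ref{thm:linear}. The $j$th state of the continuation serves as a random cluster center for the learner at scale $2^j$, much as in the random shifts of \citet{mpx}. We show that this center is close to the learner and seldom changes.

The state $z_0$ enters \eqref{eq:linear} only through $\theta_1\rho(z_0,z_1)$, and $\theta_1<1$. So $\xi$ is contractive for every $\sigma\in[0,1]^{Jd}$, and the loss bound follows from Lemma~\ref{lem:basic}(c). Let $\tilde z^t$ be the continuation returned in round $t$, so that $\tilde z^t_0=x_t$. Let $\tilde z^0$ be an optimal continuation from $x_0$.

\begin{lemma}
\label{lem:centers}
For every $t$,
\[
\rho(x_{t-1},x_t)\le\sum_{j=1}^J\frac{2^{j+2}}{\kappa d}\,\|\tilde z_j^{t}-\tilde z_j^{t-1}\|_1 .
\]
\end{lemma}
\begin{proof}
Let $z$ be one of these continuations, and note that $\theta_{J+1}=0$. Replacing $z_j$ by $z_{j-1}$ changes the objective by at most $s_j-(\theta_j-\theta_{j+1})\rho(z_{j-1},z_j)$. The change is at least $-\alpha$, and $\alpha<s_1\le s_j$. Hence
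\[
\rho(z_{j-1},z_j)<2(J+1)s_j=2^{j-1}.
\]
In particular $z_1=z_0$, and $\rho(z_0,z_j)\le2^j$ for all $j$.

If $x_{t-1}\ne x_t$, there is therefore a largest $j\ge1$ with $\tilde z_j^{t-1}\ne\tilde z_j^t$. If $j<J$, both states are within $2^{j+1}$ of the common point $\tilde z^t_{j+1}$. If $j=J$, their distance is at most $\Delta\le2^J$. In either case $\rho(x_{t-1},x_t)\le2^{j+2}$, while $\|\tilde z_j^{t}-\tilde z_j^{t-1}\|_1\ge\kappa d$.
\end{proof}

\begin{lemma}
\label{lem:flips}
For each $j\in\{1,\dots,J\}$ and each coordinate $i$,
\[
\E\sum_{t=1}^T|\tilde z^t_{j,i}-\tilde z^{t-1}_{j,i}|\le\frac{d}{s_j}(2B+4\alpha T).
\]
\end{lemma}
\begin{proof}
For $z=(z_1,\dots,z_J)\in\X^J$, define
\[
\hat V_t(z)=\min_{z_0}\Big\{V_t(z_0)+\sum_{l=1}^J\theta_l\rho(z_{l-1},z_l)\Big\},\qquad g(z)=\sum_{l=1}^J\frac{s_l}{d}\iprod{\sigma_l}{z_l}.
\]
The functions $\hat V_t$ are deterministic and nondecreasing in $t$. The minimum of $\hat V_t+g$ is $\Phi(V_t)$, and its minimizer $z^t$ is almost surely unique. Since $V_t\le W_t$, Lemma~\ref{lem:basic}(a) shows that $(\tilde z^t_1,\dots,\tilde z^t_J)$ minimizes $\hat V_t+g$ up to an error $\alpha$. For $t=0$ the error is zero.

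Refine $\hat V_0\le\dots\le\hat V_T$ into elementary steps on $\X^J$. Consider a step at $r\in\X^J$. Let $z,z'$ be the perturbed minimizers before and after it, and let $G\ge0$ be the increase of the minimum. Almost surely
\[
\frac{\partial G}{\partial\sigma_{j,i}}=\frac{s_j}{d}(z'_{j,i}-z_{j,i}).
\]
If this is nonzero then $z=r$, so its sign is determined by the fixed bit $r_{j,i}$. Integrating over $\sigma_{j,i}\in[0,1]$ gives
\[
\frac{s_j}{d}\,\E|z'_{j,i}-z_{j,i}|\le\E\big[G|_{\sigma_{j,i}=0}+G|_{\sigma_{j,i}=1}\big].
\]
Lemma~\ref{lem:basic}(b) holds for every $\sigma$, including these boundary values. Summing over the steps therefore gives $\E\sum_t|z^t_{j,i}-z^{t-1}_{j,i}|\le2Bd/s_j$.

To pass from $z^t$ to $\tilde z^t$, we use the threshold argument of the isolation lemma \citep{mvv}. If $\tilde z^t_{j,i}\ne z^t_{j,i}$, then the least values of $\hat V_t+g$ with this bit equal to $1$ and equal to $0$ differ by at most $\alpha$. Their difference is affine in $\sigma_{j,i}$ with slope $s_j/d$. So this event has probability at most $2\alpha d/s_j$. Each $t\ge1$ enters the triangle inequality at most twice, which adds $4\alpha Td/s_j$.
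\end{proof}

\paragraph{Proof of Theorem~\ref{thm:linear}.} Combining the two lemmas and using $2^{j+2}/s_j=16(J+1)$,
\[
\E[\Move(x)]\le\sum_{j=1}^J\frac{2^{j+2}}{\kappa d}\cdot d\cdot\frac{d}{s_j}(2B+4\alpha T)=\frac{32J(J+1)\,d}{\kappa}(B+2\alpha T).
\]
The loss bound was proved at the start of the section. \qed

\section{Conclusion}
One call per round to an offline solver is enough to match the optimal worst-case competitive ratio for metrical task systems. The reduction from online to offline optimization thus extends from a fixed comparator to an arbitrary moving one, on every metric.

Three questions remain. We do not know whether linear losses and discounts alone can give the ratio $O(d^2)$ with no dependence on $\Delta$. Our results do not cover solvers with a constant multiplicative error. Finally, a factor $\log n$ separates our upper bound for products of $k$ metrics on $n$ points from the lower bound $\Omega(k\log n)$.

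\appendix
\section{Proof of Proposition~\ref{prop:static}}
Write states as $(u,v)$ with $u\in\{0,1\}^d$. Let $f_t^\circ(u,v)=0$ if $v=t/T$ and $\|u\|_1\equiv t\pmod 2$, and let $f_t^\circ(u,v)=1$ otherwise. For $w\in\{0,1\}^d$, let $f_t^w$ agree with $f^\circ_t$ except that $f_t^w(w,t/T)=0$.

Under $f^w$, the trajectory $y_t=(w,t/T)$ costs at most $d+1$. Under $f^\circ$, every trajectory pays at least $1$ in any two consecutive rounds, since it either suffers a loss or changes the parity of $u$. Its cost is therefore at least $\lfloor T/2\rfloor$.

Fix a static oracle for $f^\circ$, and consider a query $(\lambda,\sigma)$. Passing to $f^w$ can only lower the objective, and only at points $(w,s/T)$ with $\|w\|_1\not\equiv s$. Suppose that flipping some bit of $w$ does not decrease the inner product with $\sigma$, and let $w'$ be the result. Then $w'$ has the parity of $s$. So the new value at $(w,s/T)$ is at least the old value at $(w',s/T)$, and the old answer is still a minimizer. At most one $w$ has no such bit. We let the oracle for $f^w$ return the old answer whenever that answer is valid.

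Now fix the learner's random bits and run it on $f^\circ$. Each oracle call rules out at most one $w$ in the sense just described. Each evaluation at a point $(u,v)$, and each move to such a point, rules out $w=u$. For every other $w$, the run on $f^w$ is identical and has the same cost. At most $Q+T\le2^{d-1}$ values are ruled out, so for uniformly random $w$ the expected cost is at least $\frac12\lfloor T/2\rfloor$. Averaging over the random bits shows that some fixed $w$ attains this bound. \qed

\section{Proof of Lemma~\ref{lem:basic}}
\label{app:basic}
Each $V_t$ is $1$-Lipschitz. Since $f_t\ge0$, we get $V_t(x)\ge\min_y\{V_{t-1}(y)+\rho(y,x)\}=V_{t-1}(x)$.

\paragraph{(a)} We have $V_t\le W_t$. If $V_t(x)<W_t(x)$, then $V_t(x)=W_t(y)+\rho(y,x)$ for some $y\ne x$. Contractivity gives
\[
V_t(x)+\xi(x)>W_t(y)+\xi(y)\ge V_t(y)+\xi(y),
\]
so $x$ is not a leader. Thus $V_t=W_t$ at every leader for $V_t$. Together with $V_t\le W_t$, this proves the first claim. For the second, $\rho(x_0,x)+\xi(x)>\xi(x_0)$ whenever $x\ne x_0$.

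\paragraph{(b)} For any trajectory $y$,
\[
\Phi(V_T)-\Phi(V_0)\le\Loss(y)+\Move(y)+\xi(y_T)-\xi(x_0)\le\Loss(y)+2\,\Move(y).
\]

\paragraph{(c)} By part (a),
\[
f_t(x_t)=\big(W_t(x_t)+\xi(x_t)\big)-\big(V_{t-1}(x_t)+\xi(x_t)\big)\le\Phi(V_t)+\alpha-\Phi(V_{t-1}).
\]
Sum over $t$ and use part (b).

\paragraph{(d)} Let $y$ minimize $f_t$. Optimality of $x$ gives
\[
f_t(x)-f_t(y)\le V_{t-1}(y)-V_{t-1}(x)+\xi(y)-\xi(x)\le2\Delta .
\]
This completes the proof. \qed

\section{Proofs of Corollaries~\ref{cor:products} and~\ref{cor:dynamic}}
\label{app:cor}
\paragraph{Corollary~\ref{cor:products}.} For (i), apply Theorem~\ref{thm:main} with $d$ factors of two points each. Every function on $\{0,1\}$ is affine, so $\xi$ is affine.

For (ii), let $\X$ be the product of the $k$ metric spaces and let $\Delta$ be its diameter. Give loss $0$ to the configurations that serve the request and loss $3\Delta$ to all others. By Lemma~\ref{lem:basic}(d), FTPL serves every request. The optimum of this task system is at most the optimum of the server problem. Now apply Theorem~\ref{thm:main} with $d_i=\lceil\log_2n\rceil$. \qed

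\paragraph{Corollary~\ref{cor:dynamic}.} Adding a constant to $f_t$ changes neither the algorithm nor the regret, so we may assume $0\le f_t\le LdD$. Enclose $\mathcal K$ in a cube of side $D$ and cut the cube into $T^d$ equal cells. Let $\X$ contain one point of $\mathcal K$ from each cell that meets $\mathcal K$, and let $x_0\in\X$ be arbitrary. Write $m(x)$ for the center of the cell of $x$, and set $\rho(x,y)=\beta\|m(x)-m(y)\|_1$ for a parameter $\beta>0$. Then $\X$ is a subset of a product of $d$ metrics with $T$ points each. Theorem~\ref{thm:main} applies with movement factor $C=23d(\lceil\log_2T\rceil+2)^2$. The learner predicts $\hat x_t=x_{t-1}$.

For all $x,y\in\mathcal K$, the distances $\|x-y\|_1$ and $\|m(x)-m(y)\|_1$ differ by at most $dD/T$. Let $y_t\in\X$ represent the cell of $u_t$, and put $P'=P+2dD$. Then
\[
\Move(y)\le\beta P',\qquad \Loss(y)\le\sum_tf_t(u_t)+LdD,\qquad \Loss(y)\le TLdD .
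\]
Also $\sum_tf_t(\hat x_t)\le\Loss(x)+L\,\Move(x)/\beta+LdD$. Since $B\le\Loss(y)+2\beta P'$, Theorem~\ref{thm:main} gives
\[
\E\sum_{t=1}^T\big(f_t(\hat x_t)-f_t(u_t)\big)\le2\beta P'+\frac{CL^2TdD}{\beta}+2CLP'+2LdD .
\]
Take $\beta=L\sqrt{CTdD/P'}$. If $CP'\le TdD$, the right side is at most $7L\sqrt{CTdDP'}$. Otherwise the trivial bound $TLdD$ is already smaller than this. Dividing by $T$ proves the claim. \qed

\end{document}
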